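# Universally Truthful Online Two-Sided Markets: Tight Polynomial Bounds for a Multi-Item Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun and Kesselheim (EC 2021) recover half of the optimal welfare in combinatorial double auctions with online buyers, provided that each seller holds one item and buyers are XOS, or that all agents are additive. They ask about richer valuations for sellers with several items. We show that online mechanisms then lose a polynomial factor, and we determine this factor for one seller with $m$ items.

We consider deterministic and universally truthful mechanisms that are ex-post individually rational and budget-balanced and never pay buyers. Priors are known, and the arrival order does not depend on the reports. For an additive seller and unit-demand or XOS buyers, the optimal competitive ratio is $\Theta(m^{-1/3})$ under weak budget balance and $\Theta(m^{-1/2})$ under strong budget balance. For a gross-substitutes or XOS seller and additive or XOS buyers, it is $\Theta(m^{-1/2})$ and $\Theta(1/m)$, respectively. The last two bounds already hold if the seller's reports may deviate from additivity by an arbitrarily small amount on one pair of items. Our weakly budget-balanced mechanisms may discard items, and all impossibility results allow this.

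## 1 Introduction

In a two-sided market, items belong to strategic sellers, and a mechanism tries to move them to the buyers who value them most. It should be *dominant-strategy incentive compatible* (DSIC) and *individually rational* (IR). It should also pay the sellers at most what it collects (*weak budget balance*, WBB) or exactly what it collects (*strong budget balance*, SBB). These requirements rule out optimal welfare (Myerson and Satterthwaite, 1983), so one looks for approximations.

Braun and Kesselheim (2021) obtain such approximations from prophet inequalities. Their mechanism for combinatorial double auctions serves buyers online and is $1/2$-competitive in two settings. In the first, sellers hold one item each and buyers have fractionally subadditive (XOS) valuations. In the second, sellers hold many items and everybody is additive. The factor $1/2$ is optimal even without incentives, so strategic sellers cost nothing in these settings.

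They leave two extensions open. Is the same guarantee possible when both sides are XOS? Is there a DSIC counterpart to the Bayesian incentive-compatible constant approximation of Colini-Baldeschi et al. (2017) for additive sellers and XOS buyers? For online, universally truthful mechanisms, we answer both questions negatively.

### 1.1 Two Items and One Seller

Two small examples show what goes wrong with item prices. In both, each item has price $1$.

First, suppose that the seller loses $1/2$ by giving up item 1, nothing by giving up item 2, and $2$ by giving up both. A buyer asks for item 1. The seller wants to accept if nobody will ask for item 2, and to refuse otherwise. An online mechanism must decide before it knows which case applies.

Second, suppose that the seller is additive with values $1/2$ and $0$. A unit-demand buyer would take either item but prefers item 1. The seller then gains by withholding item 1.

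Selling both items as one lot removes both problems. However, the first buyer may be the only one, so she must cover the price of the whole lot. We show that every online mechanism in our model faces a limit of this kind.

### 1.2 Our Results

Our impossibility results concern distributions over deterministic online mechanisms that are DSIC, IR and budget-balanced and never pay buyers. A mechanism may know the priors and the arrival order, postpone all payments, and discard items. The order may be any fixed or random one that is independent of the reports.

| Seller | Buyers | Weak budget balance | Strong budget balance |
|---|---|---|---|
| additive | additive | $1/2$ | $1/2$ |
| additive | unit-demand to XOS | $\Theta(m^{-1/3})$ | $\Theta(m^{-1/2})$ |
| almost additive to XOS | single-item to XOS | $\Theta(m^{-1/2})$ | $\Theta(1/m)$ |
| subadditive | single-item to XOS | $\Theta(1/m)$ | $\Theta(1/m)$ |

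*Table 1: Optimal competitive ratios for one seller with $m$ items. The first row is due to Braun and Kesselheim (2021). "A to B" means every valuation class between A and B.*

A *single-item* buyer wants one particular item, so she is both additive and unit-demand. An *almost additive* valuation is additive, plus an arbitrarily small bonus for holding at least one of two items. Thus the guarantee in the first row does not survive the slightest substitutability in the seller's reports. To our knowledge, the best previous upper bound for the other rows was the prophet bound of $1/2$.

The matching mechanisms work for any arrival order fixed in advance, without knowing it. Those with weak budget balance may discard items. Except for the $m^{-1/3}$ mechanism, all extend to any number of sellers, with $m$ replaced by the size of the largest endowment.

The table yields two separations. First, offline mechanisms lose only a logarithmic factor under weak budget balance (Blumrosen and Dobzinski, 2014), so online arrival costs a polynomial factor. Second, strong budget balance is polynomially worse than weak budget balance in the two middle rows.

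### 1.3 Our Techniques

Any buyer may be the last one with a positive value. Hence the seller must face a menu of offers after every prefix of the buyers, and the first buyer who trades must finance that trade alone. We apply this observation to seller types whose costs are just high enough to refuse all earlier offers.

For an almost additive seller, we find such a type by a covering linear program. Perturbing an optimal solution shows that all tight offers share an item. It follows that the seller's *total* payment never exceeds the value of *one* buyer.

For an additive seller, we build the refusing type online. A unit-demand report with widely spaced values shows that the next buyer can make few items profitable for this type. Its costs therefore grow slowly, which bounds the gain of the true seller.

Our mechanisms combine lots of suitable size with the balanced prices of Feldman, Gravin and Lucier (2015).

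### 1.4 Paper Organization

Section 2 gives the model. Sections 3 and 4 prove the upper bounds on the competitive ratio, and Sections 5 to 7 give the matching mechanisms. Section 8 lists open problems. Appendices A and B contain two deferred proofs. Appendix C shows that the upper bounds persist if agents can only report valuations in the support of finitely supported priors.

### 1.5 Related Work

Blumrosen and Dobzinski (2014) give an offline, universally truthful WBB mechanism for subadditive agents with at most $d$ items each. It loses a factor $O(\log d)$. Colini-Baldeschi et al. (2017) introduce direct-trade budget balance and obtain the ratio $1/6$ in the two settings that Braun and Kesselheim (2021) improve to $1/2$. Dütting et al. (2021) study two-sided markets with sample access to the priors.

The closest impossibility result we know is that of Devanur, Sivan and Syrgkanis (2018). In their one-sided, prior-free model, *items* arrive online, and no deterministic truthful mechanism for unit-demand bidders has a finite approximation factor. We share their idea that a multi-parameter agent who stays in the market must be truthful after every prefix. In our model priors are known, and the obstacle depends on budget balance: with a subsidy, one could buy all items at the start. For more on online supply, see Babaioff, Blumrosen and Roth (2010) and Feldman et al. (2022).

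For one buyer and one seller, Gerstgrasser et al. (2019) and Hagen and Hernando-Veciana (2021) characterize DSIC and SBB mechanisms with several units or goods. Our proofs need no characterization. Babaioff, Nisan and Shaulker (2026) separate weak from strong budget balance in bilateral trade. Their separation requires truthfulness in expectation, whereas ours concerns universally truthful mechanisms with many buyers.

## 2 Preliminaries

There are $n$ buyers and a set $M$ of $m$ items. Seller $l$ initially holds $I_l$, where these sets partition $M$ and have size at most $d$. She values only her own items. Valuations are monotone and normalized, and they are drawn independently from known priors with finite expectations. For $a\in\mathbb R^M$ we write $a(T)=\sum_{j\in T}a_j$. The unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector.

We use the following classes of valuations.

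- *Additive*: $v(T)=a(T)$ with $a\ge0$. A maximum of additive valuations is *XOS*.
- *Unit-demand*: $v(T)=\max_{j\in T}a_j$ with $a\ge 0$.
- *Single-item*: $v(T)=x\cdot\mathbb 1[j\in T]$ with $x\ge 0$. We denote this valuation by $\langle j,x\rangle$.
- *Almost additive*, for a fixed $\sigma>0$: $v(T)=a(T)+\beta\cdot\mathbb 1[T\cap\{f,g\}\ne\emptyset]$, where $a\ge0$, $0\le\beta\le\sigma$, and $f\ne g$ are any two items. These valuations are gross substitutes and XOS.
- *Subadditive*: $v(T\cup T')\le v(T)+v(T')$ for all $T,T'$.

### Mechanisms and their properties

Each agent reports a valuation from her class. A mechanism chooses disjoint bundles $X_i$ for buyers and $X_l\subseteq I_l$ for sellers, and discards any other items. Buyer $i$ pays $P_i\ge0$ and seller $l$ receives $P_l\ge0$. Utilities are quasi-linear. We require the following at every profile.

- **DSIC:** no agent benefits from changing her report.
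- **IR:** $P_i\le v_i(X_i)$ for buyers, and $v_l(X_l)+P_l\ge v_l(I_l)$ for sellers.
- **WBB** or **SBB:** $\sum_iP_i\ge\sum_lP_l$, with equality for SBB.

*Direct-trade strong budget balance* (DSBB) requires that the outcome consist of bilateral trades in which the buyer's payment goes to the seller. It implies SBB.

A mechanism is *online* if each buyer's bundle depends only on her own report, those of the sellers, and those of earlier buyers. We call a deterministic online mechanism *admissible* if it is DSIC, IR and WBB. We use the same word for distributions over such mechanisms.

Let $\mathrm{ALG}$ and $\mathrm{OPT}$ be the expected total value of all agents under the mechanism and under an optimal allocation. The mechanism is *$\alpha$-competitive* if $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}$.

### Offers and the first trade

Our hard instances have one seller and depend on neither the mechanism nor the order. By averaging, it suffices to consider a deterministic admissible mechanism and a fixed order $1,\dots,n$.

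We describe the seller by her *cost* $c(D)=v_s(M)-v_s(M\setminus D)$ of giving up $D$. If she gives up $D$ and is paid $q$, her *gain* is $q-c(D)$. Almost additive valuations correspond to the costs
$$c(D)=a(D)+\beta\cdot\mathbb 1[\{f,g\}\subseteq D].$$

Fix the buyers' reports. A pair $(D,q)$ is an *offer* if some report of the seller makes her give up $D$ for the payment $q$. By DSIC, each $D$ has at most one price, and the seller obtains an offer of maximum gain. This is the taxation principle. By IR, her gain is nonnegative. By IR and WBB, $q>0$ implies $D\neq\emptyset$.

Given valuations $v_1,\dots,v_n$, *time $t$* refers to the buyer profile $(v_1,\dots,v_t,0,\dots,0)$. All prices at time $0$ are zero. A cost function $c$ *blocks time $t$* if $c(D)>q$ for every offer $(D,q)$ at time $t$ with $D\ne\emptyset$.

**Lemma 1.** *Let the seller report a cost function that blocks time $t-1$, and let the buyers report $(v_1,\dots,v_{t-1},w,0,\dots,0)$. Then $P_s\le P_t\le w(X_t)$. In particular, if $w=\langle j,x\rangle$ and the seller's gain is positive, then $j\in X_t$ and $P_s\le P_t\le x$.*

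*Proof.* At time $t-1$, IR forces the seller to keep everything, so the first $t-1$ buyers receive nothing. As the mechanism is online, this remains true when buyer $t$ reports $w$. By IR, only buyer $t$ can pay, and she pays at most $w(X_t)$. Now apply WBB. For the last claim, note that a positive gain requires $P_s>0$. ∎

## 3 Upper Bounds for an Almost Additive Seller

In this section all buyers are single-item.

### The Instances

We use two populations of buyers.

With *dedicated buyers*, $n=m$ and each item $j$ has one buyer with valuation $\langle j,1\rangle$. Here $\mathrm{OPT}\ge m$.

With *geometric buyers*, let $R=\lceil\log_2m\rceil$ and $n=m\sum_{r=0}^R3^r$. Each buyer independently has valuation $\langle j,2^{-r}\rangle$ with probability $3^r/n$, for $j\in M$ and $0\le r\le R$. Each item is wanted at value $1$ with probability $1-(1-1/n)^n$, so $\mathrm{OPT}\ge(1-1/\mathrm e)m$.

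### Upper Bound on the Competitive Ratio

**Theorem 1.** *Let $m\ge2$ and $\sigma>0$. Suppose that the seller may report any almost additive valuation and that buyers may report any single-item valuation.*

1. *No admissible mechanism is better than $2/\sqrt m$-competitive.*
2. *No admissible SBB mechanism is better than $15/m$-competitive.*
3. *If the seller may report any subadditive valuation, no admissible mechanism is better than $4/m$-competitive.*

The proof rests on two lemmas. The first caps the seller's payment and does not use the buyers' incentive constraints.

**Lemma 2.** *Under the assumptions of Theorem 1, let each buyer $t$ report $\langle j_t,x_t\rangle$. Whatever the seller reports, she is paid at most $\max_tx_t$.*

*Proof.* Let $\mathcal O$ be the finite set of triples $(t,D,q)$ such that $(D,q)$ is an offer at time $t$ and $q>0$. We may assume that $\mathcal O\ne\emptyset$. Consider the linear program
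$$\Gamma=\min\{a(M): a\ge0,\ a(D)\ge q\text{ for all }(t,D,q)\in\mathcal O\}.$$
It is feasible, and every price is at most $\Gamma$. We show that $\Gamma\le\max_tx_t$.

Choose an optimal $a$ with as few tight triples as possible. Some triple is tight, since otherwise we could scale $a$ down. Let $(t,D_0,q_0)$ be a tight triple with the smallest time. Put $f=j_t$, and pick $g\in D_0$ with $a_g>0$.

Choose $\varepsilon>0$ such that $3\varepsilon$ is smaller than $\sigma$, every positive entry of $a$, and the slack of every non-tight triple. Let $\eta=\varepsilon/(2m)$ and define the additive cost
$$c_1(D)=a(D)+\eta|D|-\varepsilon\cdot\mathbb 1[g\in D].$$
Consider any almost additive cost $c$ that is positive on nonempty sets and satisfies
$$a(D)-3\varepsilon\le c(D)\le c_1(D)\qquad\text{for all }D.\tag{1}$$
For this type, zero-price offers of nonempty sets have negative gain, and so do non-tight triples. Hence $c$ blocks time $t-1$. At time $t$, the offer $(D_0,q_0)$ has gain at least $\varepsilon-\eta m>0$. By Lemma 1, we obtain:

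> $(\ast)$ Under report $c$ at time $t$, buyer $t$ receives $f$, and the seller obtains a tight offer of price at most $x_t$.

**Step 1: every tight triple contains $f$.** Suppose that $(t',D_1,q_1)$ is tight and $f\notin D_1$. Pick $g'\in D_1$ with $a_{g'}>0$, so $g'\ne f$. Let
$$c_2(D)=c_1(D)-2\varepsilon\cdot\mathbb 1[g'\in D]+2\varepsilon\cdot\mathbb 1[\{f,g'\}\subseteq D].$$
Every coefficient of its additive part is at least $\eta$. So $c_2$ is almost additive and positive on nonempty sets, and it satisfies (1).

By $(\ast)$, buyer $t$ receives $f$ under report $c_2$. Since $t'\ge t$ and the mechanism is online, the offer $(D,q)$ that $c_2$ obtains at time $t'$ has $f\in D$. Its gain is therefore at most
$$a(D)-c_2(D)=a(D)-c_1(D)\le\varepsilon.$$
But $(D_1,q_1)$ is also an offer at time $t'$, and its gain is at least $2\varepsilon-\eta m>\varepsilon$. This contradicts DSIC.

**Step 2: every tight triple has price $\Gamma$.** For small $\lambda>0$, let $a'=(1-\lambda)a+\lambda\Gamma e_f$. Then $a'(M)=\Gamma$, and all non-tight triples keep positive slack. By Step 1, a tight triple with bundle $D$ and price $q$ has
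$$a'(D)=(1-\lambda)q+\lambda\Gamma\ge q.$$
So $a'$ is optimal. If some tight triple had $q<\Gamma$, then $a'$ would have fewer tight triples than $a$, contrary to the choice of $a$.

Finally, apply $(\ast)$ to $c_1$. Some tight offer has price at most $x_t$, so $\Gamma\le x_t$. ∎

The second lemma is a form of the familiar fact that revenue and welfare are comparable for Pareto-like values.

**Lemma 3.** *With geometric buyers, the buyers' expected total value in an admissible mechanism is at most $6\,\mathbf E[\sum_tP_t]+3$.*

*Proof.* Fix a buyer $t$, an item $j$ and all other reports. Let $r$ be the largest index such that the report $\langle j,2^{-r}\rangle$ receives $j$. If there is none, these reports contribute no value. Otherwise, their contribution to the buyer's expected value is at most
$$\frac1n\sum_{r'\le r}(3/2)^{r'}\le 3\cdot2^{-r}\cdot\frac{3^r}n.\tag{2}$$

If $r<R$, the type $\langle j,2^{-r-1}\rangle$ has utility zero. By DSIC, the report $\langle j,2^{-r}\rangle$ must then pay at least $2^{-r-1}$. Thus (2) is at most six times this report's contribution to the expected payment.

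If $r=R$, then (2) is at most $3\cdot2^{-R}$ times the conditional probability that buyer $t$ receives $j$.

Average over the other reports and sum over $t$ and $j$. Each item goes to at most one buyer, so the terms with $r=R$ add up to at most $3\cdot2^{-R}m\le3$. ∎

*Proof of Theorem 1.* In both populations, Lemma 2 shows that the seller is paid at most $1$.

For part 1, take dedicated buyers and an additive seller with value $1/\sqrt m$ per item. By IR, she gives up at most $\sqrt m$ items. The items she keeps are worth at most $\sqrt m$. Hence $\mathrm{ALG}\le2\sqrt m$.

For part 2, take geometric buyers and a seller with value zero. By SBB, the buyers pay at most $1$ in total. Lemma 3 gives $\mathrm{ALG}\le9$, and $9/(1-1/\mathrm e)<15$.

For part 3, take dedicated buyers. Let the seller value $M$ at $4$ and every nonempty proper subset at $2$. This valuation is subadditive, and every nonempty set has cost at least $2$. So nothing is traded and $\mathrm{ALG}=4$. ∎

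## 4 Upper Bounds for an Additive Seller and Unit-Demand Buyers

If the seller can only report additive valuations, Lemma 2 fails, because item prices serve single-item buyers truthfully. We now use the buyers' ability to report substitutes.

### The Instances

Besides geometric buyers, we use *uniform buyers*. Here $n=m$, and each buyer has valuation $\langle j,1\rangle$ for an independent, uniformly random $j$. Again $\mathrm{OPT}\ge(1-1/\mathrm e)m$.

In both populations, buyer $t$ has a valuation $\langle j_t,x_t\rangle$ with $j_t$ uniform and independent of $x_t$. The sum $\sum_t\mathbf E[x_t^2]$ equals $m$ for uniform buyers. For geometric buyers it equals $m\sum_{r=0}^R(3/4)^r\le4m$.

### Upper Bound on the Competitive Ratio

**Theorem 2.** *Suppose that the seller may report any additive valuation and that buyers may report any unit-demand valuation. The following hold even for identically distributed buyers.*

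1. *No admissible mechanism is better than $5/m^{1/3}$-competitive.*
2. *No admissible SBB mechanism is better than $46/\sqrt m$-competitive.*

We first analyze one arrival and then sum over all arrivals.

**Lemma 4.** *Let $\delta,x>0$, and let the additive cost $a\ge\delta\mathbf 1$ block time $t-1$. Let $u_j$ be the gain of $a$ at time $t$ if $v_t=\langle j,x\rangle$.*

1. *If $v_t=\langle j,x\rangle$, then $a+u_je_j+\eta\mathbf 1$ blocks time $t$ for every $\eta>0$.*
2. *We have $\sum_{j\in M}u_j\le x^2/\delta$.*

*Proof.* All buyers after $t$ report zero throughout. Every additive $c\ge a$ blocks time $t-1$, so Lemma 1 applies to it.

**Part 1.** Let $(D,q)$ be an offer with $q>a(D)$. If $j\notin D$, the type $a+(x+1)e_j$ has positive gain. By Lemma 1, it gives up $j$ and is paid at most $x$, which violates IR. Hence $j\in D$. Since $q\le a(D)+u_j$, the claim follows.

**Part 2.** For each $j$ with $u_j>0$, let $(D_j,q_j)$ be the offer that $a$ obtains against $\langle j,x\rangle$. Lemma 1 gives $j\in D_j$ and $q_j\le x$. Thus $u_j\le x$ and $|D_j|\le x/\delta$.

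Starting from $\{j:u_j>0\}$, repeatedly pick a remaining item $j$ with the largest $u_j$ and delete all of $D_j$. Let $g_1,\dots,g_r$ be the picked items in order. Then $g_{i'}\notin D_{g_i}$ for $i'>i$, and
$$\sum_ju_j\le\frac x\delta\sum_{i=1}^ru_{g_i}.$$
It remains to show that the last sum is at most $x$. We may assume $r\ge1$.

Let $w$ be the unit-demand valuation with value $2ix$ for $g_i$ and zero for all other items. Let $V(c)$ be the gain of seller type $c$ when buyer $t$ reports $w$. The function $V$ is nonnegative and nonincreasing. Put $H=2rx+1$ and
$$c^i=a+H\sum_{i'>i}e_{g_{i'}}\qquad(0\le i\le r),$$
so that $c^r=a$. Fix $i\ge1$ and $0\le y<u_{g_i}$, and let the seller report $c=c^i+ye_{g_i}$.

Against $\langle g_i,x\rangle$, the offer $(D_{g_i},q_{g_i})$ gives this seller gain $u_{g_i}-y>0$. By Lemma 1, the report $\langle g_i,x\rangle$ therefore receives $g_i$ and pays at most $x$. By DSIC, a truthful buyer of type $w$ has utility at least $(2i-1)x$.

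This buyer cannot receive any $g_{i'}$ with $i'>i$. Such an item costs the seller at least $H$, while Lemma 1 bounds her payment by $2rx$. All remaining items other than $g_i$ are worth at most $(2i-2)x$ to the buyer. So type $w$ receives $g_i$ and pays at most $x$.

In particular, the offer that $c$ obtains against $w$ contains $g_i$. Its gain for type $c^i$ is larger by $y$. Since $c\le c^{i-1}$, we get
$$V(c^i)\ge V(c)+y\ge V(c^{i-1})+y.$$
Letting $y$ tend to $u_{g_i}$ and summing over $i$ gives $V(a)\ge\sum_iu_{g_i}$.

On the other hand, the case $i=r$ and $y=0$ shows that $w$ pays at most $x$ against $a$. By Lemma 1, $V(a)\le x$. ∎

**Lemma 5.** *With uniform or geometric buyers, let $G_\delta$ be the gain of seller type $\delta\mathbf 1$ at time $n$. For every $\delta>0$,*
$$\mathbf E[G_\delta]\le\frac1{\delta m}\sum_t\mathbf E[x_t^2].$$

*Proof.* The vector $a^0=\delta\mathbf 1$ blocks time $0$. Fix $\eta>0$. Apply Lemma 4 with $a=a^{t-1}$ and $x=x_t$, and set
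$$a^t=a^{t-1}+u_{j_t}e_{j_t}+\eta\mathbf 1.$$
Then $a^t$ blocks time $t$ and depends only on the first $t$ buyers. Given the earlier buyers and $x_t$, the item $j_t$ is uniform. Hence $\mathbf E[u_{j_t}]\le\mathbf E[x_t^2]/(\delta m)$.

Every offer $(D,q)$ at time $n$ satisfies
$$q-\delta|D|\le a^n(D)-a^0(D)\le a^n(M)-a^0(M).$$
Take expectations and let $\eta\to0$. ∎

*Proof of Theorem 2.* For part 1, take uniform buyers, $\delta=m^{-1/3}$, and a seller with value $2\delta$ per item. The offer $(D,q)$ she obtains has $q\ge2\delta|D|$. It is also available to type $\delta\mathbf 1$, so $\delta|D|\le G_\delta$. Lemma 5 gives $\mathbf E|D|\le\delta^{-2}$. Therefore
$$\mathrm{ALG}\le2\delta m+\delta^{-2}=3m^{2/3}.$$

For part 2, take geometric buyers and a seller with value $\delta=2/\sqrt m$ per item. By SBB and Lemma 5,
$$\mathbf E\Big[\sum_tP_t\Big]\le\mathbf E[G_\delta]+\delta m\le4/\delta+\delta m=4\sqrt m.$$
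By Lemma 3, $\mathrm{ALG}\le\delta m+24\sqrt m+3\le29\sqrt m$.

Dividing by $(1-1/\mathrm e)m$ gives both bounds. ∎

## 5 Mechanisms for XOS Sellers and General Sellers

From now on buyers are XOS. Their order is fixed in advance and unknown to the mechanism.

Let $W$ be the expected optimal welfare when only buyers receive items. Let $C_l=\mathbf E[v_l(I_l)]$ and $C=\sum_lC_l$. Every admissible mechanism satisfies
$$\mathrm{OPT}\le W+C\qquad\text{and}\qquad\mathrm{ALG}\ge C.\tag{3}$$
The second inequality follows by adding the IR constraints and using WBB.

For each profile, fix an optimal allocation to the buyers. For each buyer $i$, take an additive function in her XOS representation that attains the value of her bundle. Let $z_{ij}$ be its coefficient if $j$ is in that bundle, and zero otherwise. Then $v_i(T)\ge\sum_{j\in T}z_{ij}$ for all $T$. The contributions $W_j=\mathbf E[\sum_iz_{ij}]$ sum to $W$.

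We need the following form of the result of Feldman, Gravin and Lucier (2015). Appendix A recalls their argument.

**Lemma 6.** *Let $B'$ be a set of buyers. Let $y_i\ge0$ be random vectors, jointly distributed with the valuations, such that $v_i(T)\ge y_i(T)$ for all $T$ and $\sum_{i\in B'}\Pr[y_{ij}>0]\le1$ for all $j$. Offer a fixed set $A$ of items to $B'$, in any fixed order, at the prices $p_j=\frac12\sum_{i\in B'}\mathbf E[y_{ij}]$. Then the buyers' expected total value is at least $p(A)$.*

### The Mechanism

Each seller $l$ is assigned one lot $K_l\subseteq I_l$ and a price $\pi_l$. Her lot is *open* if its reported cost $c_l(K_l)=v_l(I_l)-v_l(I_l\setminus K_l)$ is at most $\pi_l$.

Each arriving buyer purchases a utility-maximizing set of the remaining items in open lots, at prices $p_j=W_j/2$. If any item of $K_l$ is sold, seller $l$ gives up the whole lot and receives $\pi_l$. Unsold items of such a lot are discarded. All other sellers keep everything.

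### The Pricing

Sort the contributions of seller $l$'s items as $W_{l,1}\ge W_{l,2}\ge\cdots$. We ignore sellers with $W_{l,1}=0$.

*Large lots*, for XOS sellers. Choose $r$ to maximize $\sqrt r\,W_{l,r}$. Put $b=\lceil\sqrt r\rceil$ and $\pi_l=W_{l,r}/2$. Let $s_j$ be the expected coefficient of $j$ in an additive function of the seller's XOS representation that attains $v_l(I_l)$. Among the first $r$ items, $K_l$ consists of the $b$ items with the smallest $s_j$.

*Single-item lots*, for general sellers. The lot is the first item, and $\pi_l=W_{l,1}/2$.

### Properties of Our Mechanism

**Theorem 3.** *Consider XOS buyers and any number of sellers with at most $d$ items each.*

1. *For XOS sellers, the mechanism with large lots is admissible and $1/(12\sqrt d+1)$-competitive. It may discard items.*
2. *For arbitrary monotone sellers, the mechanism with single-item lots is admissible, DSBB and $1/(4d+1)$-competitive.*

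*Proof.* Each buyer chooses once at fixed prices. A seller's report only determines whether her lot is open, and opening it gives gain $0$ or $\pi_l-c_l(K_l)$. This proves DSIC and IR. Every $j\in K_l$ has $p_j\ge\pi_l$, which proves WBB. For single-item lots equality holds, which proves DSBB.

By Lemma 6 with $y_{ij}=z_{ij}$ and Markov's inequality,
$$\mathrm{ALG}\ge\sum_l\Pr[K_l\text{ is open}]\,|K_l|\,\pi_l\ge\sum_l|K_l|\big(\pi_l-\mathbf E[c_l(K_l)]\big).\tag{4}$$

**Large lots.** The choice of $r$ gives
$$\sum_{j\in I_l}W_j\le\sqrt r\,W_{l,r}\sum_{k=1}^d k^{-1/2}\le4\sqrt d\,b\pi_l.$$
An additive function $a\le v_l$ with $a(I_l)=v_l(I_l)$ satisfies $c_l(D)\le a(D)$ for all $D$. Hence $\mathbf E[c_l(K_l)]\le s(K_l)\le bC_l/r$. Also $b^2\le2r$, because $r\ge(b-1)^2+1$. So (4) gives $\mathrm{ALG}\ge W/(4\sqrt d)-2C$, and (3) completes the proof.

**Single-item lots.** Here $\sum_l\pi_l\ge W/(2d)$ and $\mathbf E[c_l(K_l)]\le C_l$. So (4) gives $\mathrm{ALG}\ge W/(2d)-C$, and we again apply (3). ∎

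## 6 Additive Sellers and Strong Budget Balance

An additive seller can be offered several lots, provided that her decision on one does not affect the demand for another.

### The Mechanism

We use Theorem 3 of Braun and Kesselheim (2021): for unit-supply sellers and XOS buyers with independent valuations, there is an online DSIC, IR and DSBB mechanism that is $1/2$-competitive for every arrival order.

Create $k=\lceil\sqrt d\rceil$ submarkets. Assign each buyer and each item independently to a uniformly random submarket. Within a submarket, the items of each seller form one indivisible lot. Sellers there are unit-supply, and buyers are XOS over lots. Run the cited mechanism separately in each submarket.

### Properties of Our Mechanism

**Theorem 4.** *For XOS buyers and any number of additive sellers with at most $d$ items each, this mechanism is admissible, DSBB and $1/(4\lceil\sqrt d\rceil+1)$-competitive.*

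*Proof.* Each buyer takes part in one submarket. A seller's utility is a sum over submarkets that do not interact. So DSIC, IR and DSBB carry over.

Fix the valuations. Say that buyer $i$ *claims* item $j$ if $z_{ij}>0$ and both lie in the same submarket. For the analysis, give each lot to a uniformly random buyer among those who claim one of its items.

If $z_{ij}>0$, then $i$ claims $j$ with probability $1/k$. Condition on this event. Any other item of the same seller lies in this lot and is claimed by a different buyer with probability at most $1/k^2$. The number $J$ of rival claimants thus has mean at most $d/k^2\le1$. By Jensen's inequality, $i$ gets the lot with conditional probability $\mathbf E[1/(1+J)]\ge1/2$.

The expected optima of the submarkets therefore sum to at least $W/(2k)$. Hence $\mathrm{ALG}\ge W/(4k)$, and (3) completes the proof. ∎

## 7 One Additive Seller and Weak Budget Balance

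Weak budget balance permits a better strategy: early buyers finance a stock of items from which late buyers choose freely.

Assume $W>0$, since otherwise no trade is optimal. Let $\tau=W/m^{1/3}$. We first handle two easy cases.

- If $C\ge\tau/480$, make no trade. Then $\mathrm{ALG}\ge\tau/480$.
- If $\mathbf E[\max_iv_i(M)]\ge\tau/480$, sell $M$ as one lot with the mechanism of Braun and Kesselheim. Then $\mathrm{ALG}\ge\tau/960$.

Suppose from now on that neither case applies.

### The Pricing

Call buyer $i$ *small* if $v_i(M)\le\tau/240$. For $x>0$, let $Q_i(x)=\{j:z_{ij}\ge x\}$ if $i$ is small, and $Q_i(x)=\emptyset$ otherwise. Put $N(x)=\sum_i\mathbf E|Q_i(x)|$. Choose $x$ such that
$$xN(x)^{2/3}\ge\tau/6.\tag{5}$$
Appendix B shows that this is possible. Write $Q_i=Q_i(x)$, $h=N(x)^{1/3}$ and $k=\lfloor h\rfloor$.

The *early* buyers form the shortest prefix of the order with $\sum_i\mathbf E|Q_i|\ge h^3/2$. This prefix can be recognized online from the priors. The other buyers are *late*. They face the prices $p_j=xf_j/2$, where $f_j=\sum_{i\text{ late}}\Pr[j\in Q_i]$.

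### The Mechanism

1. Form disjoint sets $F_1,R_1,\dots,F_k,R_k$. Independently for each item, choose each of these sets with probability $1/h^2$, and none with the remaining probability.
2. Assign each buyer independently to a uniformly random group $\gamma\in\{1,\dots,k\}$.
3. Call the lot $F_\gamma\cup R_\gamma$ open if its reported cost is at most $x$.
4. When an early buyer of group $\gamma$ arrives, check whether that lot is open and unsold and her value for $F_\gamma$ is at least $x$. If so, she receives $F_\gamma$ and pays $x$ to the seller. The seller gives up the whole lot, and $R_\gamma$ enters the stock.
5. Each late buyer purchases a utility-maximizing subset of the remaining stock at prices $p_j$. The mechanism keeps these payments and discards any stock left at the end.

### Properties of Our Mechanism

**Theorem 5.** *For XOS buyers and one additive seller with $m$ items, this mechanism is admissible and $1/(1440m^{1/3}+1)$-competitive. It may discard items.*

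Each lot is sold with constant probability, so a fraction of order $1/h$ of the items enters the stock. Late buyers then obtain value of order $xh^3/h$, which is $\Omega(\tau)$ by (5). The full proof is in Appendix B.

## 8 Conclusion and Open Problems

Theorems 1 to 5 establish the three new rows of Table 1. For online, universally truthful mechanisms, the constant guarantees of prophet inequalities do not transfer to a multi-item seller once she may report almost additive valuations or the buyers may report unit-demand ones.

Our upper bounds do not cover offline mechanisms, Bayesian incentive compatibility, or truthfulness in expectation. They also do not cover arrival orders chosen from the seller's report. It would be interesting to know whether such an order restores a constant ratio for gross-substitutes sellers.

For many additive sellers with $d$ items each and XOS buyers, the optimal ratio under weak budget balance lies between $\Omega(d^{-1/2})$ and $O(d^{-1/3})$. Theorem 5 closes this gap only for one seller.

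## A Appendix: Balanced Prices

*Proof of Lemma 6.* Only the law of each pair $(v_i,y_i)$ matters, so we may take these pairs to be independent. Let $\alpha_j$ be the probability that $j\in A$ is never sold. The expected revenue is $\sum_{j\in A}(1-\alpha_j)p_j$.

Buyer $i$ could purchase all available items with $y_{ij}>p_j$. Item $j$ is available to her with probability at least $\alpha_j$, independently of $(v_i,y_i)$. So the expected total utility is at least
$$\sum_{j\in A}\alpha_j\sum_{i\in B'}\mathbf E[(y_{ij}-p_j)^+]\ge\sum_{j\in A}\alpha_j\Big(2p_j-p_j\sum_{i\in B'}\Pr[y_{ij}>0]\Big)\ge\sum_{j\in A}\alpha_jp_j.$$
Adding revenue and utility proves the lemma. ∎

## B Appendix: One Additive Seller and Weak Budget Balance

*Proof of Theorem 5.* By (3), it suffices to prove admissibility and $\mathrm{ALG}\ge\tau/1440$. Both hold in the two easy cases, so we consider the remaining one.

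**The parameters.** By Markov's inequality, all buyers are small with probability at least $1/2$. Considering the events that exactly one buyer is not small, independence gives
$$\frac12\sum_i\mathbf E\big[v_i(M)\cdot\mathbb 1[i\text{ is not small}]\big]\le\mathbf E[\max_iv_i(M)]\le\frac\tau{480}.$$
Small buyers therefore contribute at least $W/2$ to $W$. In other words, $\int_0^\infty N(x)\,dx\ge W/2$.

We have $N(x)\le m$, and $N(x)=0$ for $x>\tau/240$. If (5) failed for every $x$, we would get the contradiction
$$\int_0^\infty N(x)\,dx<\int_0^\infty\min\Big\{m,\Big(\frac{\tau}{6x}\Big)^{3/2}\Big\}\,dx=\frac{\tau m^{1/3}}2=\frac W2.$$
So $x$ exists and satisfies $x\le\tau/240$ and $\tau\le6xh^2$. Using also $x|Q_i|\le\tau/240$ and $C\le\tau/480$, we obtain
$$h^2\ge40,\qquad|Q_i|\le h^2/40,\qquad C\le xh^2/80.\tag{6}$$
In particular $2k/h^2<1$, so the random sets are well defined.

**Admissibility.** Fix the random choices. Each buyer chooses once from a menu that does not depend on her report. Lot $\gamma$ is sold exactly if it is open and some early buyer of group $\gamma$ reports value at least $x$ for $F_\gamma$. The second condition does not depend on the seller's report. By additivity, it is optimal for her to open exactly the lots of cost at most $x$. This proves DSIC and IR. Every payment to the seller is made by an early buyer, which proves WBB.

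**Cheap items.** Call item $j$ *cheap* if its expected cost is at most $x/40$. By (6), at most $h^2/2$ items are not cheap. Moreover, $f_j\le1$ and $\sum_jf_j\ge h^3/2-h^2/40$. Since $h>6$,
$$\sum_{j\text{ cheap}}f_j\ge\frac{h^3}2-\frac{h^2}{40}-\frac{h^2}2\ge\frac{h^3}3.\tag{7}$$

**The stock.** Fix a cheap item $j$ and a group $\gamma$, and condition on $j\in R_\gamma$. The expected cost of lot $\gamma$ is at most $x/40+2C/h^2\le x/20$. So the lot fails to be open with probability at most $1/20$.

The mechanism uses only the distributions of the sets $Q_i$. We may therefore take the pairs $(v_i,Q_i)$ to be independent, keeping the law of each pair. Let $Z$ count the pairs $(i,j')$ such that $i$ is an early buyer of group $\gamma$ and $j'\in Q_i\cap F_\gamma$. Every item $j'$ has $\sum_i\Pr[j'\in Q_i]\le1$. Excluding item $j$ thus leaves
$$\mu:=\mathbf E[Z]\ge\frac{h^3/2-1}{kh^2}\ge\frac13.$$

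We split $\mathbf E[Z^2]$ into four kinds of terms.

- Terms with the same buyer and the same item sum to $\mu$.
- Terms with the same buyer and different items sum to at most $\mu/40$, by (6).
- Terms with different buyers and the same item sum to at most $\mu/k$.
- Terms with different buyers and different items sum to at most $\mu^2$, by independence.

Hence
$$\Pr[Z>0]\ge\frac{\mu^2}{\mathbf E[Z^2]}\ge\frac{\mu}{\mu+3}\ge\frac1{10}.$$
If $Z>0$, some early buyer of group $\gamma$ values $F_\gamma$ at $x$ or more. So the lot is sold with conditional probability at least $1/10-1/20=1/20$. Summing over $\gamma$, item $j$ enters the stock with probability at least $k/(20h^2)\ge1/(40h)$.

**Combination.** The stock is independent of the late buyers' valuations. Apply Lemma 6 to the late buyers with $y_{ij}=x\cdot\mathbb 1[j\in Q_i]$. By (7) and (5),
$$\mathrm{ALG}\ge\sum_{j\text{ cheap}}\frac1{40h}\cdot\frac{xf_j}2\ge\frac{xh^2}{240}\ge\frac\tau{1440}.\qquad∎$$

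## C Appendix: Priors with Finite Support

Sections 3 and 4 use reports outside the support of the priors. This can be avoided.

**Proposition 1.** *Up to an arbitrarily small additive term, each bound in Theorems 1 and 2 holds for some finitely supported priors, even if agents can only report valuations in the support.*

*Proof.* Fix one of our hard instances, all of which have finite support, and an order. Let $\omega$ exceed the bound on $\mathrm{ALG}$ proved for this instance.

For each profile in the full valuation classes, the IR and budget-balanced outcomes form a nonempty compact set. A deterministic mechanism is a point in the product of these sets. Each DSIC constraint and each online constraint is a closed condition on two profiles. The requirement $\mathrm{ALG}\ge\omega$ is a closed condition on finitely many profiles. No point satisfies all these conditions, so by Tychonoff's theorem finitely many of them are already contradictory.

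Collect the valuations that occur in these finite families, over all $n!$ orders. Add them to the respective priors, each with positive probability and with total probability $\lambda$ per agent. A mechanism that meets the constraints on the new support has expected welfare below $\omega$ under the old priors. Passing to the new priors changes $\mathrm{ALG}$ and $\mathrm{OPT}$ by $O(\lambda)$, uniformly over mechanisms, because the support is finite and does not depend on $\lambda$. Now choose $\omega$ close to the proved bound and then $\lambda$ small. ∎
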